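# HOW MUCH MUST A UNIVERSAL GENERATOR BE TOLD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal generator receives a black box for a density and a few numbers that describe it. We determine how many numbers are needed for exact sampling from all $T_c$-concave densities on $\mathbb R^d$, for fixed $d$ and $c\in(-1/d,0)$. Normalization and support are unknown, and the numbers may be arbitrary continuous functionals of the density. A uniformly bounded expected number of evaluations is possible if and only if at least $d(d+3)/2$ numbers are supplied. If the black box also returns a separating direction, the threshold is $2d$. Below these thresholds we find the optimal order of the cost in terms of a bound $\kappa$ on location and scale. It is a power of $\kappa$, $\log\kappa$ or $\log\log\kappa$. The classification with threshold $2d$ also holds for smooth strongly log-concave densities with access to all derivatives, provided that the generator tolerates numbers computed from a nearby density.

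*Key words and phrases.* Non-uniform random variates, universal method, ratio-of-uniforms method, multivariate $T$-concave distributions, query complexity, waist inequality.

## 1. INTRODUCTION

Short universal generators rest on inequalities that hold for a whole class of distributions. Devroye (1984) showed that the mode of a normalized log-concave density on the line suffices for sampling in uniformly bounded expected time. Leydold (2001, 2003) reached the $T_c$-concave densities of Hörmann (1995) by means of the ratio-of-uniforms method.

**Theorem 1** (Leydold 2003, Theorem 7). *Let $f$ be an integrable $T_c$-concave function on $\mathbb R$, where $c=-r/(r+1)$ and $r>0$. The mode, the value of $f$ there and the area $\int f$ determine an envelope with rejection constant $2\frac{r+1}{r}\int_0^1\frac{1-z^r}{1-z}\,dz$.*

Such generators have to be told something about $f$. Devroye (2012) uses the mean and the variance, and Devroye (1997) treats multivariate orthounimodal densities under additional assumptions.

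With less information the cost is no longer bounded. Consider smooth strongly log-concave densities with known mode, unknown normalization and condition number $\kappa^2$. The optimal number of queries has order $\log\log\kappa$ on the line (Chewi et al. 2022), but order $\log\kappa$ in every fixed dimension $d\ge2$ (Chewi et al. 2023). Ou and Wang (2026) give an exact generator with the latter cost. Each of these results concerns one particular choice of information.

In this paper we optimize over the information as well as over the algorithm. The generator may ask in advance for any $k$ continuous functionals of $f$. For $T_c$-concave densities with unknown support in a fixed dimension, we find the optimal order of the cost for every $k$ (Theorem 3). Three consequences are the following.

- Suppose the black box returns separating directions, such as gradients. Then a center and $d$ scales give a short, uniformly fast generator, and no correlations are needed. No choice of $2d-1$ continuous functionals does so.
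- For log-concave densities with such a black box, the mean alone reduces the cost to at most $d\log_2\log\kappa+O(1)$. For $d\ge2$ this is exponentially less than what can be achieved with the mode.
- Suppose only values of $f$ are available, and mode and area are known as in Theorem 1. Then a uniformly fast generator needs exactly $d(d+1)/2-1$ further continuous functionals. Thus Theorem 1 is special to the line.

Restricting information by continuity is an idea from approximation theory (DeVore, Howard, and Micchelli 1989). Our lower bounds use two topological theorems of Gromov (2003) to find many densities that share the same $k$ numbers and are hard to tell apart by queries. The constants depend on $d$ and $c$, and we make no attempt to keep them small.

## 2. RATIO-OF-UNIFORMS AND BLACK BOXES

Fix $d\ge1$ and $r>0$, and put
$$\alpha=d+1/r,\qquad N=d(d+1)/2,\qquad D=d(d+3)/2 .$$
The closed Euclidean unit ball is $B$. The letters $C$ and $\gamma$ denote positive constants that depend only on $d$ and $r$ and may change from line to line. The word "bounded" and the symbols $O$, $\Theta$, $\asymp$ refer to such constants.

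**2.1. $T$-concave distributions.** Let $\mathcal F$ be the class of functions $f=\varphi^{-\alpha}$ with $0<\int f<\infty$, where $\varphi:\mathbb R^d\to(0,\infty]$ is convex and lower semicontinuous. These are the $T_c$-concave densities with $c=-r/(rd+1)$. They need not be normalized, and they include all upper semicontinuous log-concave densities. For $\lambda>\inf\varphi$ the convex set $\{\varphi\le\lambda\}$ has interior points and finite volume. Hence it is compact, and $\varphi$ attains a positive minimum.

Since $f$ need not have moments, put $\beta=d+\max(3,1/r)$. Let $m=m(f)$ and $\Sigma=\Sigma(f)$ be the mean and covariance of the distribution with density proportional to $\varphi^{-\beta}$. For $r\le1/3$ they are the mean and covariance of $f$ itself. Write
$$\Sigma=AA^{\mathsf T},\qquad A=G\operatorname{diag}(s_1,\dots,s_d),$$
where $G$ is upper triangular with unit diagonal and $s_j>0$. We call $m$ the *center* and the $s_j$ the *scales*. Let
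$$\mathcal F_\kappa=\{f\in\mathcal F:\ |m|\le\kappa,\ I\preceq\Sigma\preceq\kappa^2I\}.$$
On $\mathcal F_\kappa$ the singular values of $A$, and therefore the scales, lie in $[1,\kappa]$.

**2.2. Ratio-of-uniforms.** We use the multivariate form of the method. It follows from the substitution $v=u^rz$.

**Theorem 2** (Wakefield, Gelfand, and Smith 1991). *Let $g\ge0$ be a function on $\mathbb R^d$ with $0<\int g<\infty$. The region*
$$\mathcal A_r(g)=\{(v,u):u>0,\ u^{rd+1}\le g(v/u^r)\}$$
*has volume $\int g/(rd+1)$. If $(V,U)$ is uniform on it, then $V/U^r$ has density $g/\int g$.*

**2.3. Generators with side information.** A *value box* answers a query $x$ with $f(x)$. A *cut box* returns in addition a vector $n\ne0$, called a cut, such that
$$\langle n,y-x\rangle\le0\quad\text{whenever } f(y)>f(x). \tag{1}$$
Where $\nabla f(x)$ exists and is not zero, $-\nabla f(x)$ is a cut. Outside the support, a cut is the normal of a separating hyperplane. A generator has to work for every valid choice of cuts.

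*Side information* of length $k$ on a class of densities is a map $\theta$ from that class to $\mathbb R^k$ that is continuous in the $L^1$-norm. Some regularity is indispensable here, since otherwise the digits of one number could encode arbitrarily many.

A *generator* is a randomized algorithm with exact real arithmetic. It receives $\theta(f)$, makes adaptive queries, and stops almost surely with an output of density $f/\int f$. Its *cost* is the supremum of the expected number of queries over the class and over all valid boxes. It is *uniformly fast* if it has finite cost on all of $\mathcal F$.

Let $Q^{\rm val}_k(\kappa)$ and $Q^{\rm cut}_k(\kappa)$ be the infima of the cost on $\mathcal F_\kappa$ for the two kinds of box. The infima run over all generators and all side information of length $k$, both of which may depend on $\kappa$.

**Theorem 3.** *For fixed $d$ and $r$, as $\kappa\to\infty$,*
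$$
Q^{\rm val}_k(\kappa)=\begin{cases}
\Theta(\kappa^{d-k}), & k<d,\\
\Theta(\log\kappa), & d\le k<N,\\
(D-k)\log_2\log\kappa+O(1), & N\le k<D,\\
O(1), & k\ge D,
\end{cases}
$$
*and*
$$
Q^{\rm cut}_k(\kappa)=\begin{cases}
\Theta(\log\kappa), & k<d,\\
\Theta(\log\log\kappa), & d\le k<2d,\\
O(1), & k\ge 2d.
\end{cases}
$$
*A uniformly fast generator exists for value boxes if and only if $k\ge D$, and for cut boxes if and only if $k\ge2d$.*

The upper bounds are proved in §3 and the lower bounds in §4. The lower bounds use only log-concave densities, so the theorem holds for that subclass too.

## 3. UNIVERSAL GENERATORS

**3.1. A universal envelope.** A point $m$ and an invertible matrix $A$ form a *$\Gamma$-frame* of $f$ if $\varphi(m)<\infty$ and
$$
\begin{aligned}
\varphi(m+Az)&\ge\varphi(m)(1+|z|)/\Gamma&&\text{for all }z,\\
\varphi(m+Az)&\le2\varphi(m)&&\text{for }|z|\le1/\Gamma .
\end{aligned}\tag{2}
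$$
For bounded $\Gamma$, integration gives
$$\textstyle\int f\asymp f(m)\,|\det A| .\tag{3}$$
For log-concave densities, bounds like (2) in terms of mean and covariance are well known (Lovász and Vempala 2007). We need them for all of $\mathcal F$, and in a stable form. Write $\operatorname{TV}(f,g)$ for the total variation distance of the normalized densities.

**Lemma 4.** *There are $\Gamma\ge1$ and $\varepsilon_0>0$, depending only on $d$ and $r$, such that $(m(g),A(g))$ is a $\Gamma$-frame of $f$ for all $f,g\in\mathcal F$ with $\operatorname{TV}(f,g)\le\varepsilon_0$. The maps $m$ and $A$ are continuous on $\mathcal F$.*

*Proof.* First let $g=f$. The claim is affine invariant, since an orthogonal factor on the right of $A$ does not affect (2). By John's theorem we may assume $\min\varphi=1$ and $B\subset\{\varphi\le2\}\subset dB$. If $\mu$ is a minimizer, convexity gives $\varphi(x)\ge\max(1,|x-\mu|/(3d))$. Hence
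$$\varphi(x)\ge(1+|x|)/(5d).$$
The probability density $p\propto\varphi^{-\beta}$ is therefore at least $\gamma$ on $B$ and at most $C(1+|x|)^{-\beta}$ everywhere. Since $\beta\ge d+3$, the quantities $m$, $\Sigma$, $\Sigma^{-1}$ and $\int\varphi p$ are bounded.

For $|a|\le\gamma$, the function $p(x)+\langle a,x\rangle1_B(x)$ is a probability density with mean $m+a\int_Bx_1^2\,dx$. By Jensen's inequality, $\varphi$ is bounded on a ball of fixed radius about $m$. By convexity, $\varphi\le\varphi(m)+1\le2\varphi(m)$ on a smaller ball of fixed radius. This proves (2) with some constant $\Gamma_1$.

Now consider two densities, and let $L=\{\varphi\le\lambda\varphi(m(f))\}$. By (2) and (3), the probability under $f$ of the complement of $L$ is at most $C\int\max(\lambda,1+|z|)^{-\alpha}dz$. For given $\varepsilon_0$, choose $\lambda$ so that this is at most $\varepsilon_0$. Then $L$ has probability at least $1-2\varepsilon_0$ under $g$.

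A convex set that omits a point of $m(g)+A(g)B/(2\Gamma_1)$ omits a cap of $m(g)+A(g)B/\Gamma_1$ whose probability under $g$ is at least $\gamma$. So for $\varepsilon_0<\gamma/2$,
$$m(g)+A(g)B/(2\Gamma_1)\ \subset\ L\ \subset\ m(f)+\Gamma_1\lambda A(f)B .$$
The same holds with $f$ and $g$ exchanged. Hence the affine change of coordinates between the two frames is bounded and has a bounded inverse. Moreover $\varphi\asymp\varphi(m(f))$ on the left-hand ellipsoid. As before, (2) follows for $f$ and the pair $(m(g),A(g))$.

Finally let $f_i\to f$ in $L^1$, and normalize all these functions. For large $i$, the pair $(m(f),A(f))$ is a $\Gamma$-frame of $f_i$. So the functions $f_i^{\beta/\alpha}$ are dominated by a fixed multiple of $(1+|x|)^{-\beta}$. They converge in measure to $f^{\beta/\alpha}$, and hence their moments of order at most two converge. □

For the rest of §3, $(m,A)$ is any $\Gamma$-frame of $f$ with $A=G\operatorname{diag}(s_j)$ triangular as above. Whenever $\kappa$ is used, we assume that $|m|\le\kappa$ and that the singular values of $A$ lie in $[1,\kappa]$.

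The task of the setup is to find a point $x_0$, a matrix $P$ and a number $\lambda$ such that
$$A^{-1}P,\quad P^{-1}A,\quad A^{-1}(x_0-m),\quad \lambda/\varphi(m),\quad \varphi(m)/\lambda\qquad\text{are bounded.}\tag{4}$$

**Lemma 5.** *If (4) holds, one can sample from $f$ with a bounded expected number of evaluations.*

*Proof.* Let $\psi(z)=\varphi(x_0+Pz)/\lambda$. By (2)–(4) there is a constant $C_0$ with $\psi(z)\ge(1+|z|)/C_0$ and $\int\psi^{-\alpha}\ge1/C_0$. The region $\mathcal A_r(\psi^{-\alpha})$ is given by $u^r\psi(v/u^r)\le1$, which implies $u^r+|v|\le C_0$. So it lies in the rectangle $[-C_0,C_0]^d\times[0,C_0^{1/r}]$, and by Theorem 2 it fills at least a fixed fraction of it. Use rejection from this rectangle. □

**3.2. A short setup.** The following algorithm is never told $G$. Much as in the method of conjugate directions, it chooses each search direction parallel to all the hyperplanes found so far.

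**Algorithm MSROU**

**Require:** cut box, center $m$; for each $j$ either the scale $s_j$ or the bound $\kappa$.

/* Setup */

1. $\lambda\leftarrow\varphi(m)$.
2. **for** $j=1,\dots,d$ **do** steps 3–5.
3. $v\leftarrow e_j$. For $i=1,\dots,j-1$ set $v\leftarrow v-\frac{\langle n_i,v\rangle}{\langle n_i,p_i\rangle}\,p_i$.
4. Find by bisection, in the range given by (5) below, the integer $t_j$ with $\varphi(m+2^{t_j-1}v)\le2\lambda<\varphi(m+2^{t_j}v)$.
5. $p_j\leftarrow2^{t_j}v$, and $n_j\leftarrow$ the cut at $m+p_j$.
6. $x_0\leftarrow m$, $P\leftarrow(p_1,\dots,p_d)$.

/* Generator */

7. Draw $(V,U)$ uniformly from $[-C_0,C_0]^d\times(0,C_0^{1/r})$.
8. $X\leftarrow x_0+PV/U^r$.
9. If $U^r\varphi(X)\le\lambda$, **return** $X$. Otherwise go to 7.

**Theorem 6.** *Suppose the center and all but $l$ of the scales are known. Then Algorithm MSROU is exact, and its expected number of queries is at most $l\log_2\log\kappa+O(1)$. For $l=0$ no bound $\kappa$ is needed. If $G$ is known too, the same cost is attained with a value box.*

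*Proof.* Let $K=\{x:\varphi(m+x)\le2\varphi(m)\}$ and $E_j=\operatorname{span}(e_1,\dots,e_j)$. By (2),
$$B/\Gamma\subset A^{-1}K\subset2\Gamma B .$$
Since $p_i/2\in K$ and $p_i\notin K$, the vector $q_i=A^{-1}p_i$ satisfies $1/\Gamma<|q_i|\le4\Gamma$. By (1), $\langle n_i,x\rangle\le\langle n_i,p_i\rangle$ on $K$. Hence $\langle n_i,p_i\rangle>0$, and the functional $\ell_i(z)=\langle n_i,Az\rangle/\langle n_i,p_i\rangle$ has norm at most $\Gamma$.

By induction, the vector $v$ produced in round $j$ lies in $e_j+E_{j-1}$ and is orthogonal to $n_1,\dots,n_{j-1}$. Indeed, the $i$th subtraction makes it orthogonal to $n_i$, and the vectors subtracted later are already orthogonal to $n_i$.

Let $\Pi_i$ be the linear map performed by the $i$th subtraction, and put $\Pi=\Pi_{j-1}\cdots\Pi_1$. For $i<j$ the maps $\Pi_1,\dots,\Pi_{i-1}$ fix $p_i$, and $\Pi_ip_i=0$. So $\Pi$ vanishes on $E_{j-1}$. As $Ae_j-s_je_j\in E_{j-1}$, it follows that
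$$s_jA^{-1}v=A^{-1}\Pi Ae_j .$$
Each factor $A^{-1}\Pi_iA=I-q_i\ell_i$ has norm at most $1+4\Gamma^2$, and the $j$th coordinate of $s_jA^{-1}v$ is 1. Therefore $1\le|s_jA^{-1}v|\le(1+4\Gamma^2)^d$. Together with the bounds for $|q_j|$ this gives
$$\Gamma^{-1}(1+4\Gamma^2)^{-d}\ \le\ 2^{t_j}/s_j\ \le\ 4\Gamma .\tag{5}$$

If $s_j$ is known, (5) leaves a bounded number of candidates for $t_j$. Otherwise it leaves $\log_2\kappa+O(1)$ candidates, and bisection takes $\log_2\log\kappa+O(1)$ queries. The triangular matrix $A^{-1}P$ has bounded columns $q_j$ and diagonal entries $2^{t_j}/s_j\ge\gamma$. Thus (4) holds and Lemma 5 applies.

If $G$ is known, replace step 3 by $v\leftarrow Ge_j$ and omit the cuts. Then $s_jA^{-1}v=e_j$, and the rest of the proof is unchanged. □

The center consists of $d$ numbers, and the center together with $G$ of $N$ numbers. So Theorem 6 gives the upper bounds of Theorem 3 for cut boxes with $k\ge d$ and for value boxes with $k\ge N$. It also gives the two uniformly fast generators.

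**3.3. Fewer numbers.** The remaining upper bounds use classical rounding methods: simplex growth as in Lenstra (1983), and the ellipsoid method as in Chewi et al. (2023). In both cases we first find $\lambda$ with $\varphi(m)/\Gamma\le\lambda\le2\varphi(m)$. By (2), the set $K'=\{\varphi\le2\Gamma\lambda\}$ then satisfies
$$m+AB/\Gamma\ \subset\ K'\ \subset\ m+4\Gamma^2AB .\tag{6}$$

**Lemma 7.** *With a value box and $k\le d$ coordinates of $m$, cost $O(\kappa^{d-k}+\log\kappa)$ is attainable. With a cut box and no side information, cost $O(\log\kappa)$ is attainable.*

*Proof.* Take a value box, and put $h=1/(2\Gamma\sqrt d)$. Consider the $O(\kappa^{d-k})$ points $y$ that agree with $m$ in the known coordinates and whose other coordinates lie in $h\mathbb Z\cap[-\kappa-1,\kappa+1]$. For each $y$, evaluate $\varphi$ at the vertices $y,y+he_1,\dots,y+he_d$ of a simplex and record the largest value. Let $\lambda$ be the least recorded value and $S$ its simplex. One of these simplices lies in $m+B/\Gamma$. So $\lambda$ is as required, and $S\subset K'$.

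Let $\|x\|_S$ be the largest absolute value of a barycentric coordinate of $x$ with respect to $S$. Suppose $K'$ contains a point with $\|x\|_S\ge5$. By convexity it contains one with $\|x\|_S=5$, and hence it contains $(x+S)/2$. On this smaller simplex $2\le\|\cdot\|_S\le3$. It contains a point of any sufficiently fine lattice in barycentric coordinates, and the mesh needed depends only on $d$.

Query the boundedly many lattice points with $2\le\|\cdot\|_S\le3$. If one lies in $K'$, exchange it for the appropriate vertex of $S$, which at least doubles the volume, and repeat. By (6) this ends after $O(\log\kappa)$ rounds, with $S\subset K'\subset\{\|x\|_S\le5\}$. Let $x_0$ be a vertex of $S$ and $P$ the matrix of the edges at $x_0$. Then (6) implies (4).

Now take a cut box. Run the central-cut ellipsoid method, starting from $(\kappa+1)B$. After $O(\log\kappa)$ steps the volume is less than that of $B/\Gamma$, so some point of $m+B/\Gamma$ has been cut off. By (1), the least value $\lambda$ of $\varphi$ seen so far is as required.

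Start again from $(1+4\Gamma^2)\kappa B\supset K'$. Given an ellipsoid $x_0+PB\supset K'$, query the points $x_0\pm Pe_i/(d+1)$. If one lies outside $K'$, its cut is valid for $K'$. The shallow-cut update then shrinks the volume by a fixed factor (Grötschel, Lovász, and Schrijver 1988, §3.3). So after $O(\log\kappa)$ rounds all $2d$ points lie in $K'$, and again (6) implies (4). □

## 4. LOWER BOUNDS

**4.1. Large fibers.** The first tool finds many densities with the same side information.

**Theorem 8** (Gromov 2003; see Memarian 2011). *Let $F:S^n\to\mathbb R^k$ be continuous, $k<n$. Then there is a $y$ such that, for every $\delta>0$, the $\delta$-neighborhood of $F^{-1}(y)$ has at least the volume of the $\delta$-neighborhood of an equator $S^{n-k}$.*

Call a set *$\delta$-separated* if its points have pairwise distance at least $\delta$ in the maximum norm.

**Lemma 9.** *Let $F$ map the unit ball of an $n$-dimensional subspace of $\mathbb R^D$ continuously to $\mathbb R^k$, where $k<n$. For $0<\delta\le1$, some fiber of $F$ contains a $\delta$-separated set of at least $\gamma\delta^{k-n}$ points.*

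*Proof.* Compose $F$ with the map $(\xi,\eta)\mapsto\xi/(1+|\eta|)$ from $S^n\subset\mathbb R^n\times\mathbb R$ onto the ball. On each hemisphere this map has a 2-Lipschitz inverse. Take $y$ from Theorem 8, and let $M$ be the size of a maximal $\delta$-separated subset of $F^{-1}(y)$. The $\delta$-neighborhood of the fiber on the sphere is covered by $2M$ balls of radius $C\delta$. Hence $CM\delta^n\ge\delta^k$. □

**4.2. Counting answers.** For normalized densities $p,p'$ let $\rho(p,p')=\int\sqrt{pp'}$. We use the same symbol for their unnormalized versions. The entropy estimate below is of a standard type (cf. Haussler and Opper 1997).

**Lemma 10.** *Suppose a generator is exact for $f_1,\dots,f_M$ when given the same input numbers. Suppose that at each point the $M$ boxes give at most $\nu\ge2$ different answers, and that $\sum_j\rho(f_i,f_j)\le R$ for all $i$. Then its cost is at least $(\log M-2\log R)/\log\nu$.*

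*Proof.* Run the generator on $f_J$, with $J$ uniform on $\{1,\dots,M\}$, and let $X$ be the output. For fixed random numbers the generator is a decision tree with at most $\nu$ branches at each node. By Kraft's inequality, the entropy of the leaf reached is at most $\log\nu$ times its expected depth. Since $X$ is a function of the leaf and the random numbers, the mutual information of $J$ and $X$ is at most $\log\nu$ times the cost.

This mutual information equals $\log M$ minus the conditional entropy of $J$ given $X$. With $p_i=f_i/\int f_i$, the conditional entropy is
$$\frac1M\sum_i\int p_i\log\sum_j\frac{p_j}{p_i}\ \le\ \frac2M\sum_i\int p_i\log\sum_j\sqrt{\frac{p_j}{p_i}}\ \le\ 2\log R,$$
by Jensen's inequality. □

**4.3. A test family.** Let $H$ be large, and let $\tau=(a,b,t)\in[-1,1]^D$. Here $a$ is a strictly upper triangular matrix and $b,t\in\mathbb R^d$. Put $h_j=H^{4j+t_j}$ and
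$$\mathcal R_\tau=H^{4d+3}\,b+(I+a)\operatorname{diag}(h_1,\dots,h_d)\,[-1,1]^d .$$
The indicator function $f_\tau$ of $\mathcal R_\tau$ depends continuously on $\tau$ in $L^1$. For large $H$ it belongs to $\mathcal F_\kappa$ with $\kappa=H^{4d+4}$.

**Lemma 11.** *For large $H$ the following hold.*

(i) *$\rho(f_\tau,f_{\tau'})\le H^{-\|t-t'\|_\infty/2}$.*

(ii) *If $\|(a,b)-(a',b')\|_\infty\ge1/H$, then $\rho(f_\tau,f_{\tau'})\le d/H$.*

(iii) *If $\tau_1,\dots,\tau_M$ are $(1/\log H)$-separated, then $\sum_j\rho(f_{\tau_i},f_{\tau_j})\le C$ for all $i$.*

*Proof.* Here $\rho=|\mathcal R_\tau\cap\mathcal R_{\tau'}|/\sqrt{|\mathcal R_\tau||\mathcal R_{\tau'}|}$. Given $x_{j+1},\dots,x_d$, the coordinate $x_j$ of a point of $\mathcal R_\tau$ is confined to an interval of length $2h_j$. So the intersection has volume at most $\prod_j2\min(h_j,h_j')$. This gives (i).

If $\|b-b'\|_\infty\ge1/H$, the centers are at least $H^{4d+2}$ apart in the maximum norm. Each set lies within $dH^{4d+1}$ of its center, so the sets are disjoint.

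If $\|a-a'\|_\infty\ge1/H$, put $W=(I+a')^{-1}(I+a)$. Since $a-a'=(I+a')(W-I)$, there are $j<l$ with $|W_{jl}|\ge1/(dH)$. Parametrize a uniform point of $\mathcal R_\tau$ by $z\in[-1,1]^d$. It can lie in $\mathcal R_{\tau'}$ only if $\sum_iW_{ji}h_iz_i$ falls into a certain interval of length $2h'_j$. Given all coordinates except $z_l$, this has probability at most $dHh_j'/h_l\le d/H$. The same bound holds with $\tau$ and $\tau'$ exchanged, and (ii) follows.

For (iii) let $\delta=1/\log H$, so that $M\le(2\log H+1)^D$. By (ii), the points whose $(a,b)$ differs from that of $\tau_i$ by at least $\delta$ contribute at most $Md/H\le C$. Of the others, at most $C(q+1)^d$ have $t$ at a distance in $[q\delta,(q+1)\delta)$ from that of $\tau_i$. By (i), each of these contributes at most $e^{-q/2}$. Sum over $q=0,1,\dots$. □

*Proof of the lower bounds in Theorem 3.* Put $H=\kappa^{1/(4d+4)}$. A value box for $f_\tau$ has two possible answers. If $a=0$, there is a cut box with $2d+1$ possible answers: it returns $(1,e_1)$ inside $\mathcal R_\tau$, and $(0,\pm e_j)$ for a violated side otherwise. We apply Lemma 9 to $\tau\mapsto\theta(f_\tau)$ on suitable subspaces.

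*The order $\log\log\kappa$.* For value boxes use all of $\mathbb R^D$, so that $n=D$. For cut boxes use $\{a=0\}$, so that $n=2d$. If $k<n$, the choice $\delta=1/\log H$ gives at least $\gamma(\log H)^{n-k}$ densities with the same side information. By Lemmas 10 and 11(iii),
$$Q_k^{\rm val}\ge(D-k)\log_2\log\kappa-C,\qquad Q_k^{\rm cut}\ge\frac{(2d-k)\log\log\kappa}{\log(2d+1)}-C .$$
In particular, no uniformly fast generator exists for these $k$.

*The order $\log\kappa$.* For value boxes use $\{t=0\}$, so that $n=N$. For cut boxes use $\{a=0,\ t=0\}$, so that $n=d$. If $k<n$, take $\delta=1/H$ and keep $M$ separated points of the fiber, with $\gamma H\le M\le H$. By Lemma 11(ii), Lemma 10 applies with $R=1+d$. So the cost is at least $\gamma\log\kappa-C$.

*The order $\kappa^{d-k}$.* Let $k<d$, and apply Lemma 9 with $\delta=5/\kappa$ to the indicators of the cubes $\kappa b+[-2,2]^d$, $b\in B$. We obtain $M\ge\gamma\kappa^{d-k}$ disjoint cubes with the same side information. Fix the random numbers and answer up to $\lfloor M/2\rfloor-1$ queries by 0. These queries and the output, if there is one by then, meet at most $M/2$ cubes. For every other cube these answers are correct, and an exact generator must continue. Averaging over the cubes shows that the cost is at least $\frac12\lfloor M/2\rfloor$. □

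*Remark.* Continuity of $\theta$ was used only along the test families. So the lower bounds also cover functionals that are discontinuous elsewhere, such as the center of the set of modes and the value of the distribution function there.

## 5. KNOWN AREA AND MODE

We return to the information used in Theorem 1.

**Theorem 12.** (i) *If $\int f$ is supplied in addition to the $k$ numbers, Theorem 3 holds with $D$ and $2d$ replaced by $D-1$ and $2d-1$.*

(ii) *If $\int f$ and an arbitrary mode $\mu$ are supplied in addition, a uniformly fast generator for value boxes exists if and only if $k\ge N-1$.*

*Proof.* (i) By (3) and (5),
$$s_d\asymp\frac{\int f}{f(m)\prod_{j<d}2^{t_j}} .$$
So the last round of Algorithm MSROU takes a bounded number of queries even when $s_d$ is not supplied. In the lower bounds of order $\log\log\kappa$, impose the further condition $\sum_jt_j=0$. It makes the area constant and lowers $n$ by one. In the other test families the area is already constant.

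(ii) Supply $G$ and $s_1,\dots,s_{d-1}$, which are $N-1$ numbers. By (2), $A^{-1}(\mu-m)$ is bounded and $\varphi(\mu)\asymp\varphi(m)$. So (3) determines $s_d$ up to a bounded factor. This yields a matrix $P$ for which (4) holds with $x_0=\mu$ and $\lambda=\varphi(\mu)$.

Conversely, the subspace $\{b=0,\ \sum_jt_j=0\}$ has dimension $N-1$. On it the area is constant and $0$ is a mode. For $k<N-1$, Lemmas 9, 10 and 11(iii) show that the cost is unbounded. □

*Remark.* For $d=1$ we have $D=2d=2$. Thus the generators of Devroye (1984) and Leydold (2003) ask for as few numbers as possible, and cuts would not reduce this count.

## 6. SMOOTH DISTRIBUTIONS

The test densities of §4 have bounded support. One might hope to do better for smooth positive densities, where every query returns informative real numbers. Let $\mathcal S_\kappa$ consist of all $f=e^{-w}$ such that $w\in C^\infty(\mathbb R^d)$,
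$$\kappa^{-2}I\preceq\nabla^2w\preceq I,$$
and the minimizer $\mu$ of $w$ lies in $\kappa B$. A *local box* returns the germ of $w$ at the query point, and hence all its derivatives.

A generator is *$\varepsilon$-robust* if it is exact for $f$ when given the box of $f$ and the numbers $\theta(g)$, for all $f,g\in\mathcal S_\kappa$ with $\operatorname{TV}(f,g)\le\varepsilon$. Its cost is the supremum over all such pairs. In other words, the side information may be computed from an approximation of the target.

**Theorem 13.** *Fix $d$ and $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ from Lemma 4 for $r=1/3$. Consider $\varepsilon$-robust generators on $\mathcal S_\kappa$ with a local box and side information of length $k$. As $\kappa\to\infty$, their optimal cost is*
$$\Theta(\log\kappa)\ \text{ if }k<d,\qquad\Theta(\log\log\kappa)\ \text{ if }d\le k<2d,\qquad O(1)\ \text{ if }k\ge2d .$$
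*The upper bounds use only $w$ and $\nabla w$. The lower bound for $k<d$ holds without robustness.*

For $k<d$ we use a nested family of functions in the manner of Nemirovski and Yudin (1983). The whole family has to fit into one fiber of $\theta$, and this requires a Borsuk–Ulam theorem for trees.

Let $\mathcal T$ be the set of sign sequences of length less than $n$. For $\sigma\in\mathcal T$, let $\pi_\sigma$ act on families of vectors indexed by $\mathcal T$. It negates the entry $\sigma$ and exchanges the entries $(\sigma,+,\sigma')$ and $(\sigma,-,\sigma')$ for all $\sigma'$.

**Theorem 14** (Gromov 2003; see Memarian 2011). *Every continuous map $(S^k)^{\mathcal T}\to(\mathbb R^k)^{\mathcal T}$ that commutes with all $\pi_\sigma$ has a zero.*

*Proof of Theorem 13. Upper bounds.* Take $r=1/3$. For $f\in\mathcal S_\kappa$, the Cramér–Rao and Brascamp–Lieb inequalities give $I\preceq\Sigma\preceq\kappa^2I$. The identity
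$$\mathbb E\langle\nabla w(X),X-\mu\rangle=d\tag{7}$$
gives $|m-\mu|\le\sqrt d\,\kappa$. Hence $\mathcal S_\kappa\subset\mathcal F_{(1+\sqrt d)\kappa}$. The gradient of $w$ is a cut, and at $\mu$ any nonzero vector is one. The generators of §3 use only that $(m,A)$ is a $\Gamma$-frame with the stated size bounds, so they are $\varepsilon_0$-robust by Lemma 4.

*Lower bound for $k<d$.* By appending zeros to $\theta$ we may assume $k=d-1$. Fix a smooth function $\chi$ that equals 1 on $B/2$ and has support in the interior of $B$. Choose $0<\eta\le1/4$ so small that, for every unit vector $u$, the Hessian of $\psi_u(x)=-2\eta\langle u,x\rangle\chi(x)$ has norm at most 1. Put $q=\eta/2$.

For unit vectors $u=(u_1,\dots,u_n)$ let $y_0=0$ and $y_j=y_{j-1}+\eta q^{j-1}u_j$. Define
$$B_j=y_j+q^jB,\qquad W_u(x)=|x|^2+\sum_{j=1}^nq^{2(j-1)}\,\psi_{u_j}\Big(\frac{x-y_{j-1}}{q^{j-1}}\Big).$$
The $j$th term of the sum has support in $B_{j-1}$. It is affine on the concentric ball of half the radius, which contains $B_j$. So at each point at most one term of the sum has a nonzero Hessian, and $I\preceq\nabla^2W_u\preceq3I$. Moreover $\nabla W_u(y_n)=0$, and the two balls $B_j$ that belong to $u_j$ and $-u_j$ are disjoint.

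For $\kappa\ge2$ the density $f_u(x)=\exp(-\kappa^2W_u(x/\kappa)/3)$ lies in $\mathcal S_\kappa$. By (7) it satisfies $\mathbb E|X-\kappa y_n|^2\le3d$. Let $n$ be the largest integer with $\kappa q^n\ge\sqrt{6d}$. Then $n\asymp\log\kappa$, and $\kappa B_n$ has probability at least $1/2$.

For $\xi\in(S^{d-1})^{\mathcal T}$ and a sign sequence $\epsilon$ of length $n$, put
$$u(\xi,\epsilon)=\big(\epsilon_1\xi_\emptyset,\ \epsilon_2\xi_{\epsilon_1},\ \dots,\ \epsilon_n\xi_{\epsilon_1\dots\epsilon_{n-1}}\big),$$
$$\Phi_\sigma(\xi)=\sum_{\epsilon\text{ extending }\sigma}\epsilon_{|\sigma|+1}\,\theta\big(f_{u(\xi,\epsilon)}\big).$$
Applying $\pi_\sigma$ to $\xi$ exchanges the densities in the two subtrees below $\sigma$. So $\Phi$ commutes with all $\pi_\sigma$, and by Theorem 14 it vanishes at some $\xi$. The $\Phi_\sigma(\xi)$ are the Haar coefficients of $\epsilon\mapsto\theta(f_{u(\xi,\epsilon)})$, so this function is constant. We have found $2^n$ densities with the same side information. Their balls $\kappa B_j$ form a binary tree in which siblings are disjoint.

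Choose $\epsilon$ uniformly. The balls of the tree that contain a query point form a path, which we read as a sign sequence, possibly empty. If it agrees with $\epsilon$ in exactly $j$ initial signs, the answer is determined by the first $\min(j+1,n)$ signs of $\epsilon$. Reveal these signs to the generator.

At every stage the generator then knows an initial segment of $\epsilon$, and the other signs remain uniform. A query reveals more than $i$ new signs with probability at most $2^{-i}$, and so at most two on average. If $Q$ is the cost, the final number $L$ of known signs therefore satisfies $\mathbb EL\le2Q$. The output lies in the correct ball $\kappa B_n$ with probability at most
$$\mathbb E\,2^{L-n}\le\mathbb P(L\ge n-1)+1/4 .$$
Hence $\mathbb P(L\ge n-1)\ge1/4$, and $Q\ge(n-1)/8$.

*Lower bound for $k<2d$.* We use the rectangles $\mathcal R_\tau$ with $a=0$, and choose $H$ below. Put $\Lambda=H^{4d+4}$. For large $H$ the rectangles lie in $[-\Lambda/2,\Lambda/2]^d$, and their sides have length at least $H^3$.

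A *right wall* at $y$ is a convex function $\omega$ on $\mathbb R$ that vanishes for $x\le y-10$, satisfies $\omega(x)\ge(x-y-10)_+$, and has Lipschitz constant at most $(2\Lambda)^{\log H}$. Left walls are defined by reflection. Fix a smooth probability density $\zeta$ with support in $[-1,1]$. Given walls $\omega_j^\pm$ at the two ends of the $j$th side of $\mathcal R_\tau$, put
$$w(x)=\sum_{j=1}^d\big((\omega_j^++\omega_j^-)*\zeta\big)(x_j)+\frac{|x|^2}{H\Lambda^2}.\tag{8}$$
Then $e^{-w}\le1$ everywhere, and $e^{-w}\ge1-d/H$ on the rectangle shrunk by 11 on each side. Outside the rectangle enlarged by 11, $e^{-w}$ decays exponentially in each coordinate. Hence
$$\operatorname{TV}(e^{-w},f_\tau)\le C/H .\tag{9}$$

The minimizer of $w$ lies in $[-\Lambda,\Lambda]^d$. The eigenvalues of its Hessian lie between $2/(H\Lambda^2)$ and $C(2\Lambda)^{\log H}$. So one common dilation puts all these densities into $\mathcal S_\kappa$, provided that $\log\kappa=C_1(\log H)^2$ for a suitable constant $C_1$. We define $H$ by this equation and suppress the dilation.

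Let $g_\tau$ be the density obtained from the simple walls $(x-y)_+$ and $(y-x)_+$ at the endpoints. It depends continuously on $\tau$. Since $k<2d$, Lemma 9 gives $(1/\log H)$-separated points $\tau_1,\dots,\tau_M$, with $\gamma\log H\le M\le\log H$, at which $\theta(g_\tau)$ takes the same value.

We now change the walls so that queries reveal little. Fix a coordinate. Round the right endpoints of the $M$ rectangles to the nearest multiples of 10, and let $y_1<\dots<y_{M'}$ be the distinct results. Put
$$\ell_i(x)=(2\Lambda)^i(x-y_i),\qquad\omega_i=\max(0,\ell_i,\ell_{i+1},\dots,\ell_{M'}).$$
Use $\omega_i$ as the right wall for an endpoint that was rounded to $y_i$.

Notice that $\ell_{i+1}\ge\ell_i$ on $[y_{i+1}+1,\infty)$. Given $x$, let $p$ be the largest index with $y_p\le x-3$, or $p=0$ if there is none. On $(x-2,x+2)$ we have $\omega_i=\omega_p$ for $i\le p$, and $\omega_i=0$ for $i\ge p+2$. So the functions $\omega_i*\zeta$ have at most three different germs at $x$. Treat the left walls and the other coordinates in the same way. Then (8) defines densities $f_1,\dots,f_M$ whose local boxes give at most $9^d$ different answers at each point.

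By (9), $\operatorname{TV}(f_i,g_{\tau_i})\le\varepsilon$ for large $H$. So a robust generator is exact for all $f_i$ when given the common value $\theta(g_{\tau_i})$. By (9) and the Cauchy–Schwarz inequality,
$$\rho(f_i,f_j)\le\rho(f_{\tau_i},f_{\tau_j})+CH^{-1/2}.$$
By Lemma 11(iii), the sums $\sum_j\rho(f_i,f_j)$ are therefore bounded. Lemma 10 gives a cost of at least $\gamma\log\log H-C$, and $\log\log H=\frac12\log\log\kappa-O(1)$. □

*Remark.* Robustness cannot be dropped from the middle case, because a single exact number can then do the work of two. Let $d=1$. By (2) and the convexity of $w$, we have $w(x)-w(m)\ge\gamma_0|x-m|/s_1-C$ for a constant $\gamma_0>0$. Let $\theta(f)$ be the point $x_0$ with $w'(x_0)=\gamma_0/(2s_1)$. It depends continuously on $f\in\mathcal S_\kappa$. Convexity gives $w(x_0)-w(m)\le\gamma_0|x_0-m|/(2s_1)$. Hence $|x_0-m|/s_1$ and $|w(x_0)-w(m)|$ are bounded. One query at $x_0$ reveals $s_1$, and Lemma 5 applies. We have not determined the optimal cost of non-robust generators on $\mathcal S_\kappa$ for $2\le d\le k<2d$.
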